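# On the Convergence Rate of Branch-and-Bound with Hyperplane Cuts: A Determinant Law for the Cluster Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a lower bound errs by at most $Qr^2$ on polytopes of radius $r$. For a quadratic $x^tMx$ with $M$ positive definite, we show that branching on hyperplanes quarters a bound on the optimality gap with $O(n^{11})\det(I+QM^{-1})^{1/2}$ cells per iteration. For large $n$ this is exponentially smaller than Edahl's bound for rectangles, whatever $M$ and $Q$ are. The result extends, as the tolerance tends to zero, to every $C^2$ function with interior global minimizers, degenerate or not. The determinant is then replaced by an integral.

For bounds of αBB type, and for the weakest bound with constant $Q$, the count is asymptotically optimal among all coverings by convex cells, up to a polynomial in $n$ and the logarithm of a curvature ratio. For these bounds, and up to factors of the same kind, using only rectangles costs at least as much as multiplying $Q$ by $\pi/2$. We count cells, not the work of choosing cuts.

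## 1. Introduction

We consider the global optimization problem

$$f^*=\min_{x\in S}f(x),$$

where $S\subset\mathbb R^n$ is a rectangle and $f$ is $C^2$ on a neighborhood of $S$. The problem is unconstrained in the sense that all minimizers lie in the interior of $S$. Throughout, "minimizer" means global minimizer, $M(x)=\frac12\nabla^2f(x)$, and $\omega_n$ is the volume of the unit ball.

Branch-and-bound discards a cell once its lower bound is high enough. Edahl [8] counted the cells that survive near a minimizer. He took $f(x)=x^tMx$ with $M$ positive definite, rectangles with half-widths proportional to a vector $\alpha$, and lower bounds with error at most $Qr^2$ on cells of radius $r$. His Theorem 14 bounds the number of active cells in every iteration by

$$\frac{\omega_n\big(2D+\sqrt{D^2+Q|\alpha|^2}\big)^n}{2^n\alpha_1\cdots\alpha_n\sqrt{\det M}},\qquad D^2=\max_{|x_i|\le\alpha_i}x^tMx. \tag{1}$$

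Each iteration quarters his bound on the optimality gap.

The same question was studied as the cluster problem by Du and Kearfott [6] and by Neumaier [11]. The closest later work is that of Wechsung, Schaber and Barton [14], who sharpened the estimates and showed that their growth with $n$ depends strongly on the constant in the error bound. Kannan and Barton [10] treated constrained problems. These analyses concern boxes and do not determine the count under the best branching rule.

A related line of work measures the cost of certified Lipschitz optimization by an integral of the optimality gap. Hansen, Jaumard and Lu [9] did this in one dimension, and Bachoc, Cesari and Gerchinovitz [3] in any dimension. Zhao [15] recently removed a logarithm from the lower bound of [3]. The upper and lower bounds there still differ by a factor exponential in $n$.

Here we show that, when hyperplane cuts are allowed, (1) can be replaced by $O(n^{11})\det(I+QM^{-1})^{1/2}$. For general $f$ and small tolerance $\varepsilon$, the total number of cells is at most $O(n^{10})$ times

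$$\Phi_Q(\varepsilon)=\frac1{\omega_n}\int_S\frac{|\det(M(x)+QI)|^{1/2}}{(f(x)-f^*+\varepsilon)^{n/2}}\,dx. \tag{2}$$

For a class of lower bounds that includes αBB [1], we also prove that no choice of convex cells improves on (2) as $\varepsilon\to0$, except by a factor $O(n)$ times a logarithm of $\|M\|/Q$. To our knowledge, neither the determinant nor a two-sided estimate without exponential loss was known for this problem.

Several tools are borrowed. Balls cut out by tangent paraboloids appear in Breiman and Cutler [4], and our cuts are the radical hyperplanes of power diagrams [2]. The random covering follows Rogers [12]; see [7] for coverings of ellipsoids. The lower bound is modeled on the Gaussian rate-distortion bound [5], and its version for rectangles uses Talagrand's transportation inequality [13].

Section 2 describes the algorithm. Section 3 proves the upper and lower bounds, and Section 4 applies the upper bound to a location problem. Supporting lemmas are in the Appendix. All constants in $O(\cdot)$ are absolute.

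## 2. Branch-and-Bound Algorithm

### 2.1. Partitioning and Branching

**Definition 1:** A *cell* is a compact convex polytope with nonempty interior. The *radius* $r(R)$ and *center* $y(R)$ of a compact set $R$ are those of the smallest ball containing it.

For a random point $X$, write $\operatorname{Var}X=E|X-EX|^2$. The center of the smallest ball lies in the convex hull of the points where $R$ touches its boundary. Hence

$$\text{some random point }X\text{ of }R\text{ has }EX=y(R)\text{ and }\operatorname{Var}X=r(R)^2. \tag{3}$$

**Definition 2:** A *cut* by an affine function $\phi$ replaces a cell $R$ by $R\cap\{\phi\le0\}$ and the closure of $R\cap\{\phi>0\}$. A piece with empty interior is dropped, and the other piece is then $R$.

Repeated cuts give a partition into cells, which are the leaves of a binary tree.

### 2.2. Lower-Bounding Functions

Fix $Q>0$. Let $F(R)\le\min_Rf$ be a lower-bounding function, defined for all cells in $S$ and possibly for other compact convex subsets of $S$.

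**Definition 3:** $F$ satisfies *condition (U)* if, for all $R$,

$$F(R)\ge\min_Rf-Qr(R)^2.$$

It satisfies *condition (L)* if, for all $R$ and every random point $X$ of $R$,

$$F(R)\le f(EX)-Q\operatorname{Var}X.$$

Condition (U) is the property of Edahl's $r^2$ lower-bounding functions, here required on polytopes. It is used for our upper bounds. Condition (L) says that the second-order error really occurs, and it is used for our lower bounds.

The weakest bound allowed by (U), namely $\min_Rf-Qr(R)^2$, satisfies (L) because $\operatorname{Var}X\le r(R)^2$. By Jensen's inequality, (L) also holds for every bound of the form

$$F(R)=\min_{x\in R}\{f(x)+Q|x|^2+\psi_R(x)\},$$

where $\psi_R$ is convex and $\psi_R(x)\le-Q|x|^2$ on $R$. One such bound is

$$F(R)=\min_{x\in R}\big\{f(x)-Q\big(r(R)^2-|x-y(R)|^2\big)\big\}.$$

It satisfies both conditions, and on rectangles it is the αBB bound with all parameters equal to $Q$.

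**Definition 4:** Given $\varepsilon>0$, put $g=f-f^*+\varepsilon$. A set $R$ is *finished* if $F(R)\ge f^*-\varepsilon$. The least number of finished cells into which $S$ can be cut is $N(\varepsilon)$.

Under (U), a cell is finished whenever $\min_Rg\ge Qr(R)^2$. Under (L), every finished set $R$ satisfies

$$g(EX)\ge Q\operatorname{Var}X\quad\text{for all random points }X\text{ of }R. \tag{4}$$

### 2.3. Algorithm

The algorithm is a theoretical one. It uses second derivatives and the constants below, but it is given neither $f^*$ nor a minimizer. Put

$$\gamma=\frac{Q}{10^7n^8},\qquad s_k=2^{-k}s_0,\qquad \tau_k=\frac{Qs_k^2}{144n^3}.$$

Choose positive $\delta_0,t_0,s_0$, in this order and independently of $\varepsilon$, so that:

(a) $S$ contains all points within $2\delta_0$ of a minimizer, and $\|M(x)-M(x')\|\le\gamma$ for any two such points with $|x-x'|\le\delta_0$;

(b) $t_0<\gamma\delta_0^2$, and every $y\in S$ with $f(y)\le f^*+t_0$ is within $\delta_0$ of a minimizer;

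(c) $2\sqrt n\,s_0\le\delta_0$, $\tau_0\le t_0$, and $f$ varies by at most $t_0/4$ on the part of $S$ in any cube of side $s_0$.

The *model* at a point $y$ is

$$p_y(x)=f(y)+\nabla f(y)^t(x-y)+(x-y)^t(M(y)+2\gamma I)(x-y).$$

Grid $0$ is a cubic grid of side $s_0$ with a uniformly random shift. Grid $k+1$ is obtained by halving grid $k$ in every coordinate.

**ALGORITHM:**

**Step 1.** Cut $S$ along grid $0$ and evaluate $f$ at one point $y$ of each cell. Make a cell active if its value is within $t_0/2$ of the least value found. Set the other cells aside. Put $k=0$.

**Step 2.** For each active cell $P$, form $p_y$ at a point $y\in P$ (for $k=0$, the point of Step 1). Let $u_k$ be the least value that any model formed so far takes on its own cell. For each active $P$, write

$$q(x)=p_y(x)-u_k+48\gamma n^2s_k^2+\varepsilon=q_0+\sum_{i=1}^n\xi_i(x)^2,$$

where $q_0=\min q$ and the $\xi_i$ are affine. If $q_0\ge\tau_k/16$, set $P$ aside. Otherwise cut off, one after another, the at most $2n$ pieces on which $\pm\xi_i\ge\sqrt{\tau_k/(16n)}$, and set them aside. Cut what remains along grid $k+1$. The resulting cells are active in iteration $k+1$.

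**Step 3.** If $k=0$, cut the cells set aside along a fixed grid whose cubes have $Qr^2\le\tau_0/(32n)$. If $k\ge1$, cut each cell just set aside by Lemma 6 below, using its $q$, the value $\tau=\tau_k$, and the constant $(1+1/n)Q$ in place of $Q$.

**Step 4.** If no cell is active, stop and return a point at which $u_k$ was attained. Otherwise increase $k$ by one and go to Step 2.

The proof of Theorem 8 shows that these steps are well defined.

## 3. Convergence Rate

**Definition 5:** For positive definite $M$, let

$$\Delta_Q(M)=\det(I+QM^{-1})^{1/2}.$$

Let $\Lambda$ be the largest eigenvalue of $M(x^*)$ over all minimizers $x^*$, and let $\kappa=1+\Lambda/Q$.

Both upper bounds rest on the next lemma. It covers a cell by suitable balls and then turns the covering into a sequence of cuts, losing only a polynomial factor.

**Lemma 6:** Let $q(x)=q_0+(x-a)^tM(x-a)$, with $M$ positive definite and $q_0\ge0$. Let $P$ be a cell on which $\tau/(16n)\le q\le\tau$, and put

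$$\Omega=\Big\{x:\ \operatorname{dist}(x,P)\le6\sqrt{n\tau/Q},\quad \frac{\tau}{128n^2}\le q(x)\le9n\tau\Big\}.$$

Then $P$ can be cut into at most

$$O(n^8\ln^22n)\,\frac{\det(M+QI)^{1/2}}{\omega_n}\int_\Omega q^{-n/2}\,dx$$

cells $R$, each with $\min_Rq\ge Qr(R)^2$.

**Proof:** Let $K=(1+2/n)QI+M/n$, and change variables by $x\mapsto K^{1/2}(x-a)$. Then $q(x)=q_0+x^tHx$, where $H=K^{-1/2}MK^{-1/2}\preceq nI$. Squared lengths are multiplied by at least $(1+2/n)Q$. It therefore suffices to obtain $r(R)^2\le(1+2/n)\min_Rq$ in the new variables.

*a) A family of balls.* For $c\in\mathbb R^n$, let $z=(I+H)^{-1}c$. Let $B_c$ be the ball about $c$ of radius $\rho(c)$, where

$$\rho(c)^2=q_0+c^tH(I+H)^{-1}c=q_0+z^tHz+|Hz|^2.$$

The function $\rho$ has Lipschitz constant less than $1$, and $\rho^2\ge q/(n+1)$. The function $\ell_c(x)=q(x)-(x-z)^tH(x-z)$ is affine and at most $q$. Expanding with $c=z+Hz$ gives

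$$\rho(c)^2-|x-c|^2=\ell_c(x)-|x-z|^2. \tag{5}$$

Suppose that $x\in P\cap B_c$. Then $\rho(x)\le2\rho(c)$. Also $\ell_c(x)\ge0$ by (5), so $(x-z)^tH(x-z)\le\tau$, and hence $z^tHz\le4\tau$. These facts give

$$\frac{\tau}{128n^2}\le\rho(c)^2\le\tau+4(n+1)\tau\le9n\tau. \tag{6}$$

Let $\nu$ be the measure with density $\rho^{-n}/\omega_n$, and let $\mathcal C(P)$ be the set of $c$ for which $B_c$ meets $P$. The point $w=(I+H)^{-1/2}c$ satisfies $q(w)=\rho(c)^2$ and $|w-c|\le|H^{1/2}w|\le\rho(c)$. By (6), the map $c\mapsto w$ takes $\mathcal C(P)$ into the image of $\Omega$. Returning to the original variables in the integral,

$$\nu(\mathcal C(P))\le\frac{\det(K+M)^{1/2}}{\omega_n}\int_\Omega q^{-n/2}dx\le\frac{e\det(M+QI)^{1/2}}{\omega_n}\int_\Omega q^{-n/2}dx. \tag{7}$$

*b) Covering.* Take a randomly shifted cubic grid of side $6n\sqrt{n\tau}$. By (6), a ball $B_c$ with $c\in\mathcal C(P)$ meets at most $(1+1/n)^n<e$ cubes on average. So some shift cuts $P$ into cells $P'$ with

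$$\sum_{P'}\nu(\mathcal C(P'))\le e\,\nu(\mathcal C(P)),\qquad r(P')^2\le9n^4\tau. \tag{8}$$

Put $h=\tau/(32n^2)$ and $\eta=h/(9\sqrt{n\tau})$. Let $Y$ be a maximal $\eta$-separated subset of $P'$. Comparing volumes gives $|Y|\le(1+2r(P')/\eta)^n$, so $\ln(2|Y|)=O(n\ln2n)$.

By Lemma 11 in the Appendix, the centers whose balls contain a given point of $Y$ have $\nu$-measure at least $1/2$. Draw

$$m=\lceil2\nu(\mathcal C(P'))\ln(2|Y|)\rceil=O(n\ln2n)\,\nu(\mathcal C(P'))$$

centers independently from $\nu$ normalized on $\mathcal C(P')$. Each point of $Y$ is missed with probability at most $1/(2|Y|)$, so some draw covers $Y$. By (6), $(\rho(c)+\eta)^2\le\rho(c)^2+h$. Hence the $m$ balls $|x-c|^2\le\rho(c)^2+h$ cover $P'$.

*c) Cutting.* By Lemma 12, $P'$ can be cut into at most $m(288n^6+1)$ cells, each inside a ball $|x-c|^2\le\rho(c)^2+2h$. On such a cell, (5) gives

$$|x-z|^2\le\ell_c(x)+2h.$$

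Let $v_j=(1+1/n)^j\tau/(16n)$, and cut the cell at $\ell_c=v_1,v_2,\dots$. Since $\ell_c\le\tau$ on $P$, there are $O(n\ln2n)$ slices.

Consider the slice with upper limit $v_{j+1}$. On it $q\ge v_j$, by hypothesis if $j=0$ and by $q\ge\ell_c$ otherwise. Since $2h=v_0/n$, its points satisfy

$$|x-z|^2\le v_{j+1}+2h\le(1+2/n)v_j.$$

This is the required bound on the radius. Multiplying the counts and using (7) and (8) proves the lemma. Q.E.D.

The first theorem treats the quadratic functions of [8].

**Theorem 7:** Let $f(x)=x^tMx$ with $M$ positive definite, and let $0$ be interior to $S$.

1) If $F$ satisfies (U), there is a branching rule in which each iteration cuts one cell into $O(n^{11})\Delta_Q(M)$ cells, all but one of which have $F(R)\ge f^*$. The cell $R_k$ left after $k$ iterations satisfies $\max_{R_k}f-F(R_k)\le C_0\,4^{-k}$, with $C_0$ independent of $k$.

2) If $F$ satisfies (L) and $S\supseteq\{f\le t\}$ for some $t>0$, then every covering of $S$ by finished compact convex sets has at least $(1+\varepsilon/t)^{-n/2}\Delta_Q(M)$ members.

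**Proof:** 1) Let $R_k=\{x\in S:\|M^{1/2}x\|_\infty\le\sigma_k\}$, where $\sigma_k=2^{-k}\sigma_0$ and $\sigma_0$ is so large that $R_0=S$. At most $2n$ cuts reduce $R_k$ to $R_{k+1}$. On each piece removed, $\sigma_k^2/4\le f\le n\sigma_k^2$. Apply Lemma 6 to each piece with $q=f$ and $\tau=n\sigma_k^2$. Polar coordinates give

$$\frac{\det(M+QI)^{1/2}}{\omega_n}\int_\Omega f^{-n/2}dx\le\frac n2\ln(1152n^3)\,\Delta_Q(M).$$

This yields $O(n^{10}\ln^32n)\Delta_Q(M)$ cells, each with $F(R)\ge0$. Finally,

$$\max_{R_k}f-F(R_k)\le n\sigma_k^2\big(1+Q/\lambda_{\min}(M)\big).$$

2) The set $\{f\le t\}=\{g\le t+\varepsilon\}$ has volume $\omega_nt^{n/2}(\det M)^{-1/2}$. By Lemma 14 with $\beta=0$, a finished set contains at most $\omega_n(t+\varepsilon)^{n/2}\det(M+QI)^{-1/2}$ of this volume. Q.E.D.

To compare this with (1), average $x^tMx$ over the vertices of the rectangle, which gives $D^2\ge\sum_i\alpha_i^2M_{ii}$. Apply the arithmetic-geometric mean inequality and Hadamard's inequality to $M$ and to $M+QI$. It follows that (1) is at least

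$$\omega_n(n/4)^{n/2}\big(2+\Delta_Q(M)^{1/n}\big)^n,\qquad\text{where}\quad\omega_n(n/4)^{n/2}\sim\frac{(\pi e/2)^{n/2}}{\sqrt{\pi n}}. \tag{9}$$

For large $n$, Theorem 7 therefore gains a factor of more than $2^n$, uniformly in $M$, $Q$ and $\alpha$.

In the next theorem the minimizers may be degenerate and need not be isolated.

**Theorem 8:** Let $F$ satisfy (U). The algorithm terminates, cuts $S$ into finished cells, and returns a point with $f\le f^*+\varepsilon$. On average over the shift, the number of cells is at most

$$O(n^{10})\,\Phi_Q(\varepsilon)+C_1,$$

where $C_1$ depends on the problem but not on $\varepsilon$. In particular, $N(\varepsilon)=O(n^{10})\Phi_Q(\varepsilon)$ for all sufficiently small $\varepsilon$.

**Proof:** The active cells of iteration $k$ lie in distinct cubes $\Gamma$ of grid $k$. Let $\Gamma^+$ be the concentric cube of side $(1+1/n)s_k$. We prove by induction on $k$ that, for each active cell $P$:

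(i) if $k\ge1$, then $g\le\tau_k/2$ on $P$;

(ii) $0\le u_k-f^*\le48\gamma n^2s_k^2$;

(iii) $q$ has a positive definite matrix, $q_0>0$, and $0\le q-g\le\tau_k/(256n^3)$ on $\Gamma^+$.

Claim (i) follows from (iii) for iteration $k-1$, since the part retained in Step 2 has $g\le q\le\tau_{k-1}/8=\tau_k/2$. By (i) or Step 1, each model is formed at a point with $f(y)\le f^*+t_0$. So Lemma 13 applies, and it gives $u_k\ge f^*$.

Fix a minimizer $x^*$. The cells set aside in Step 1 have $f\ge f^*+t_0/4$, so $x^*$ starts in an active cell. Let $j\le k$ be the last iteration so far in which it lies in an active cell. Lemma 13 gives $u_k\le f^*+3\gamma ns_j^2$. If $j<k$, then $x^*$ lies in a cell set aside in iteration $j$, and (iii) for that iteration gives

$$\varepsilon=g(x^*)\ge\tau_j/(32n). \tag{10}$$

Since $\varepsilon\le\tau_k/2$ by (i), we get $s_j^2\le16ns_k^2$. This also holds if $j=k$, and (ii) follows.

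On $\Gamma^+$ we have $|x-y|^2\le4ns_k^2\le\delta_0^2$. Lemma 13 and (ii) now give $q_0\ge\varepsilon$ and

$$0\le q-g\le60\gamma n^2s_k^2\le\tau_k/(256n^3),$$

which proves (iii).

By (i), no cell is active once $k\ge1$ and $\tau_k<2\varepsilon$, so the algorithm terminates. Then (10) holds for the last iteration $j$ in which $x^*$ was active. The returned point therefore has $f-f^*\le3\gamma ns_j^2\le\varepsilon$.

The cells set aside for $k=0$ have $g\ge\tau_0/(32n)$. Step 3 cuts them into at most $C_1$ finished cells.

Now let $k\ge1$. By (i) and (iii), each cell set aside meets the hypothesis of Lemma 6. Its set $\Omega$ lies in $\Gamma^+$, because $6\sqrt{n\tau_k/Q}=s_k/(2n)$. On $\Omega$, (iii) gives $g\le q\le(1+1/n)g$. Hence the cells produced have $\min_Rg\ge Qr(R)^2$ and are finished. It also follows that $\Omega$ lies in

$$A_k=\{x\in S:\ \tau_k/(256n^2)\le g(x)\le9n\tau_k\}.$$

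Let $M_q=M(y)+2\gamma I$ be the matrix of $q$. On $\Gamma^+$,

$$M(x)+QI\succeq M_q+(Q-3\gamma)I\succeq(1+1/n)^{-2}\big(M_q+(1+1/n)QI\big).$$

Write $\varphi$ for the integrand of (2), including the factor $1/\omega_n$. Each cube contains at most $2n$ cells set aside in iteration $k$. By Lemma 6, that iteration produces at most

$$O(n^9\ln^22n)\sum_\Gamma\int_{\Gamma^+\cap A_k}\varphi\,dx$$

finished cells, where the sum is over all cubes of grid $k$.

On average over the shift, a point lies in $(1+1/n)^n<e$ of the cubes $\Gamma^+$. Each point lies in $O(\ln2n)$ of the sets $A_k$. Summing over $k$ gives $O(n^9\ln^32n)\Phi_Q(\varepsilon)$.

Finally, near a minimizer the determinant in (2) is bounded away from zero, and $f-f^*$ is at most a multiple of $|x-x^*|^2$. So $\Phi_Q(\varepsilon)\to\infty$ as $\varepsilon\to0$, which absorbs $C_1$. Q.E.D.

This proof is local. It uses second derivatives, condition (U) and the integral (2) only in an arbitrarily small neighborhood of the minimizers. Elsewhere it suffices that $f$ be continuous and that $\min_Rf-F(R)\to0$ uniformly as $r(R)\to0$. One then takes a finer grid in Step 3 for $k=0$.

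We turn to the converse, which applies to arbitrary coverings and so to every branching rule with convex cells.

**Theorem 9:** Let $F$ satisfy (L), and let $\varepsilon$ be sufficiently small. Every covering of $S$ by finished compact convex subsets has at least

$$\frac{\Phi_Q(\varepsilon)}{2n\ln(10\kappa)}$$

members. If the members are rectangles, of any shapes and orientations, there are at least

$$\frac{\Phi_{\pi Q/2}(\varepsilon)}{6n^{3/2}\ln(10\kappa)}.$$

**Proof:** Let $\Lambda_1=\Lambda+Q/9$. For $x$ close enough to the set of minimizers, Taylor's theorem gives

$$f^*\le f\Big(x-\frac{\nabla f(x)}{2\Lambda_1}\Big)\le f(x)-\frac{|\nabla f(x)|^2}{4\Lambda_1}.$$

Thus $|\nabla\sqrt g|^2\le\Lambda_1$ there. Elsewhere $f-f^*$ is bounded away from zero. So $\sqrt g$ is Lipschitz on all of $S$, uniformly in $\varepsilon$.

Choose $\beta\in(0,Q)$ with $((Q+\beta)/(Q-\beta))^{n/2}\le6/5$. Choose $\delta>0$ so that, on the ball of radius $\delta$ about any minimizer $x^*$, we have $|\nabla\sqrt g|^2\le\Lambda_1$ and $\|M(x)-M(x^*)\|\le\beta$.

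By Lemma 16 with the global Lipschitz constant, finished sets have radius at most a fixed multiple of $\min_R\sqrt g$. Hence there is a $t_1>0$ such that, for $\varepsilon\le t_1$, every finished $R$ meeting $S_1=\{f\le f^*+t_1\}$ lies in one of these balls.

Fix such an $R$, and let $t_-$ and $t_+$ be the extreme values of $g$ on it. Lemma 16, now with $\Lambda_1$, gives $t_+/t_-\le(10\kappa)^2$. Lemma 14 gives

$$\operatorname{vol}(R\cap\{g\le t\})\le Vt^{n/2},\qquad V=\omega_n\det\big(M(x^*)+(Q-\beta)I\big)^{-1/2}.$$

Therefore

$$\int_Rg^{-n/2}dx=\frac{\operatorname{vol}R}{t_+^{n/2}}+\frac n2\int_{t_-}^{t_+}\frac{\operatorname{vol}(R\cap\{g\le t\})}{t^{n/2+1}}\,dt\le V\big(1+n\ln(10\kappa)\big).$$

On $R$ we have $0\prec M(x)+QI\preceq M(x^*)+(Q+\beta)I$. Hence

$$\int_R\varphi\,dx\le\tfrac65\big(1+n\ln(10\kappa)\big)\le1.8\,n\ln(10\kappa).$$

The integral of $\varphi$ over $S\setminus S_1$ stays bounded as $\varepsilon\to0$, while $\Phi_Q(\varepsilon)\to\infty$. Summing over the members that meet $S_1$ proves the first claim.

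For rectangles, Lemma 15 allows

$$V=3\sqrt n\,\omega_n\det\big(M(x^*)+\tfrac\pi2(Q-\beta)I\big)^{-1/2}.$$

The same computation with the integrand of $\Phi_{\pi Q/2}$ proves the second claim. Q.E.D.

For nondegenerate minimizers the integral can be evaluated.

**Corollary 10:** Let $F$ satisfy (U) and (L), and let $M(x^*)$ be positive definite at every minimizer. Put $\Sigma_Q=\sum_{x^*}\Delta_Q(M(x^*))$. For all sufficiently small $\varepsilon$,

$$\frac{\Sigma_Q}{5\ln(10\kappa)}\le\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le O(n^{11})\,\Sigma_Q,$$

and every covering by finished rectangles has at least $\Sigma_{\pi Q/2}\ln(1/\varepsilon)/(13\sqrt n\ln(10\kappa))$ members.

**Proof:** There are finitely many minimizers. Near each, $f-f^*=(1+o(1))(x-x^*)^tM(x^*)(x-x^*)$. Polar coordinates give $\Phi_Q(\varepsilon)\sim\frac n2\Sigma_Q\ln(1/\varepsilon)$, and likewise for $\pi Q/2$. Apply Theorems 8 and 9. Q.E.D.

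Suppose, for instance, that there is one minimizer and $M(x^*)=\mu I$, with $Q/\mu$ fixed. Up to polynomial factors in $n$, the best rule then uses $(1+Q/\mu)^{n/2}$ cells per quartering of $\varepsilon$. Every rule with rectangles uses at least $(1+\pi Q/(2\mu))^{n/2}$, up to such factors. Thus no sharper analysis of rectangles can reach the bound obtained here.

The factor $\ln\kappa$ cannot be removed from the lower bound. For $f(x)=x^2$ on the line, every interval $[a,(1+2/\sqrt Q)a]$ with $a>0$ is finished under (U). Hence $\limsup_{\varepsilon\to0}N(\varepsilon)/\Phi_Q(\varepsilon)=O(1/\ln\kappa)$ as $Q\to0$.

## 4. Location Example

Consider the generalized Weber problem with power costs,

$$f(x)=\sum_jw_j|x-z_j|^c,\qquad w_j>0,\quad0<c<2.$$

Assume that it has a unique minimizer $x^*$, which is interior to $S$ and is not one of the $z_j$. Put $b=2-c$, $d_j=|x^*-z_j|$, and $\sigma=\frac c2\sum_jw_jd_j^{c-2}$. Differentiation gives

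$$M(x^*)=\sigma(I-bT),$$

where $T$ is a weighted average of the orthogonal projections on the directions $x^*-z_j$. The eigenvalues $\theta_i$ of $T$ are nonnegative and sum to $1$. Assume that the directions are spread out enough that $b\theta_i\le1/2$ for all $i$.

The sub-function of [8, Section 4.2] treats each cost as a concave function of squared distance and replaces it by a chord. It makes sense for any cell. If the cell has radius $r$ and its center is at distance $d$ from $z_j$, take the chord between $\max(d-r,0)^2$ and $(d+r)^2$.

The error tends to zero uniformly with $r$. For $r<d$, the error formula for linear interpolation bounds it by

$$\tfrac c2\,b\,w_jd^2(d-r)^{c-4}r^2.$$

So (U) holds near $x^*$ with $Q=(1+1/n)b\sigma$. Since $1/(1-b\theta_i)\le e^{2b\theta_i}$,

$$(3-c)^{n/2}\le\Delta_Q(M(x^*))\le e^{5/2}(3-c)^{n/2}.$$

By the local form of Theorem 8, $O(n^{11})(3-c)^{n/2}\ln(1/\varepsilon)$ cells suffice for small $\varepsilon$. For $c=1/2$ the exponential factor is about $1.58^n$. By (9), the bound (1) for the same $M$ and $Q$ has exponential factor at least $7.39^n$. We do not claim (L) for this sub-function, so this compares upper bounds only.

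## 5. Conclusion

For second-order bounds satisfying (U) and (L), the cluster at a nondegenerate interior minimizer has size $\det(I+QM^{-1})^{1/2}$ under the best branching, up to a polynomial in $n$ and a factor $\ln(10\kappa)$. As $\varepsilon\to0$, the integral (2) plays the same role for all $C^2$ functions with interior minimizers. Rectangles can be exponentially worse.

The results count cells only, and the upper bounds require a bounding function that works on polytopes. The polynomial factors have not been optimized, and no practical gain in low dimension is claimed.

## I. Lemmas

Lemmas 11–13 are used for the upper bounds, and Lemmas 14–16 for the lower bounds.

**Lemma 11:** Let $\rho\ge0$ on $\mathbb R^n$ have Lipschitz constant less than $1$, and let $\rho(x)>0$. Then

$$\frac1{\omega_n}\int_{\{c:\,|c-x|\le\rho(c)\}}\rho(c)^{-n}\,dc\ge\frac12.$$

**Proof:** For a unit vector $\theta$, the function $\rho(x+t\theta)-t$ decreases strictly and has a zero $t^*>0$. For $0\le t\le t^*$ we have $t\le\rho(x+t\theta)\le2t^*-t$. In polar coordinates, the left side is therefore at least the average over $\theta$ of

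$$\int_0^{t^*}\frac{nt^{n-1}}{(2t^*-t)^n}\,dt=\int_0^1\frac{nv^{n-1}}{1+v}\,dv\ge\frac12,$$

where $v=t/(2t^*-t)$. Q.E.D.

**Lemma 12:** Let a cell $P$ be covered by $m$ balls $|x-c_i|^2\le b_i$, and let $h>0$. Then $P$ can be cut into at most $m(\lfloor r(P)^2/h\rfloor+1)$ cells, each inside one of the balls $|x-c_i|^2\le b_i+h$.

**Proof:** Let $y=y(P)$. Suppose that the part of $P$ not yet removed lies in $|x-y|^2\le s$. Initially $s=r(P)^2$. The functions

$$\phi_i(x)=|x-c_i|^2-b_i-h-|x-y|^2+s$$

are affine. For $i=1,\dots,m$ in turn, cut off the piece where $\phi_i\le0$. On that piece $|x-c_i|^2\le b_i+h$.

A point that remains has $\phi_i\ge0$ for every $i$, and it has $|x-c_i|^2\le b_i$ for some $i$. Hence $|x-y|^2\le s-h$. Each round thus removes at most $m$ cells and lowers $s$ by $h$. Nothing remains once $s<0$. Q.E.D.

**Lemma 13:** With the constants of Section 2.3, let $y\in S$ and $f(y)\le f^*+t_0$. Then $M(y)+2\gamma I$ is positive definite, $p_y\ge f^*$ on $\mathbb R^n$, and

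$$f(x)\le p_y(x)\le f(x)+3\gamma|x-y|^2\qquad\text{for }|x-y|\le\delta_0.$$

**Proof:** The ball $|x-y|\le\delta_0$ lies within $2\delta_0$ of a minimizer. On it, Taylor's theorem gives

$$\gamma|x-y|^2\le p_y(x)-f(x)\le3\gamma|x-y|^2.$$

On its boundary, $p_y\ge f^*+\gamma\delta_0^2>p_y(y)$. Adding the values at opposite boundary points shows that the matrix of $p_y$ is positive definite. The minimum of $p_y$ is therefore attained inside the ball, where $p_y\ge f\ge f^*$. Q.E.D.

**Lemma 14:** Let $R\subseteq S$ be compact and convex and satisfy (4). Suppose that $M(x)\succeq M_0-\beta I$ on $R$, where $M_0\succeq0$ and $0\le\beta<Q$. Then, for $t>0$, the set $A=R\cap\{g\le t\}$ lies in a translate of the ellipsoid $u^t(M_0+(Q-\beta)I)u\le t$.

**Proof:** We may assume that $A$ is nonempty. Let $X$ be a random point of $A$, and let $U=X-EX$. Since $R$ is convex, Taylor's theorem about $EX$ gives

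$$t\ge Eg(X)\ge g(EX)+E[U^tM_0U]-\beta\operatorname{Var}X. \tag{11}$$

By (4), $E[U^t(M_0+(Q-\beta)I)U]\le t$. Now apply (3) to $A$ in the Euclidean norm defined by $M_0+(Q-\beta)I$. It shows that the squared radius of $A$ in this norm is at most $t$. Q.E.D.

The next lemma uses Talagrand's inequality [13]. It states that a random vector $Y$ with finite second moment and finite differential entropy $\mathcal H(Y)$ can be coupled with a standard normal vector $Z$ so that

$$E|Y-Z|^2\le E|Y|^2+n\ln2\pi-2\mathcal H(Y).$$

The right side is twice the relative entropy of $Y$ with respect to $Z$. Equivalently,

$$\mathcal H(Y)\le E[Y^tZ]+\tfrac n2\ln2\pi-\tfrac n2. \tag{12}$$

**Lemma 15:** In Lemma 14, suppose that $R$ is a rectangle, and put $G=M_0+\frac\pi2(Q-\beta)I$. Then

$$\operatorname{vol}A\le3\sqrt n\,\omega_nt^{n/2}(\det G)^{-1/2}.$$

**Proof:** Assume that $\operatorname{vol}A>0$, and take orthonormal coordinates with $R=\prod_i[l_i,u_i]$. Let $X$ be uniform on $A$, with mean $\bar x$, and put

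$$W=\sum_i(\bar x_i-l_i)(u_i-\bar x_i).$$

Then $\operatorname{Var}X\le W$, because $(X_i-l_i)(u_i-X_i)\ge0$. A random vertex of $R$ with mean $\bar x$ has variance $W$, so $g(\bar x)\ge QW$ by (4). Thus (11) gives

$$t\ge(Q-\beta)W+\operatorname{tr}(M_0\operatorname{Cov}X). \tag{13}$$

Let $Y=\sqrt{n/t}\,G^{1/2}(X-\bar x)$, couple it with $Z$ as in (12), and put $J=E[(X-\bar x)Z^t]$. By Bessel's inequality, $JJ^t\preceq\operatorname{Cov}X$.

The length of row $i$ of $J$ is $(u_i-l_i)E[\xi\zeta]$. Here $\xi=(X_i-l_i)/(u_i-l_i)\in[0,1]$, and $\zeta$ is the standard normal component of $Z$ along that row. Let $p=E\xi$, and choose $a$ with $\Pr(\zeta>a)=p$. Then

$$E[\xi\zeta]\le E\max(\zeta-a,0)+ap=\frac{e^{-a^2/2}}{\sqrt{2\pi}}.$$

The square $[-|a|,|a|]^2$ lies in the disc of radius $\sqrt2|a|$. Comparing their normal measures gives $(1-2p)^2\le1-e^{-a^2}$, that is, $e^{-a^2}\le4p(1-p)$. Summing the squared row lengths, we obtain $\operatorname{tr}JJ^t\le\frac2\pi W$.

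Now (13) yields $\operatorname{tr}(GJJ^t)\le t$. By the Cauchy–Schwarz inequality,

$$E[Y^tZ]=\sqrt{n/t}\,\operatorname{tr}(G^{1/2}J)\le n.$$

So $\mathcal H(Y)\le\frac n2\ln(2\pi e)$ by (12). Since $Y$ is uniform on an affine image of $A$, this says that

$$\operatorname{vol}A\le(2\pi et/n)^{n/2}(\det G)^{-1/2}.$$

Stirling's formula gives $(2\pi e/n)^{n/2}\le3\sqrt n\,\omega_n$. Q.E.D.

**Lemma 16:** Let $R$ be compact and convex and satisfy (4). Let $\sqrt g$ have Lipschitz constant $\sqrt{\Lambda_1}$ on $R$, and put $\kappa_1=1+\Lambda_1/Q$. Then

$$Qr(R)^2\le16\kappa_1\min_Rg,\qquad\max_Rg\le(9\kappa_1)^2\min_Rg.$$

**Proof:** Let $x\in R$, $r=r(R)$ and $\theta=1/(4\kappa_1)$. Let $X$ be the random point of (3) with probability $\theta$, and let it equal $x$ otherwise. Then $\operatorname{Var}X\ge\theta r^2$ and $|EX-x|\le\theta r$. By (4),

$$\sqrt{g(x)}\ge r\sqrt{Q\theta}-\theta r\sqrt{Q\kappa_1}=\frac r4\sqrt{Q/\kappa_1}.$$

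This is the first claim. The variation of $\sqrt g$ on $R$ is at most $2r\sqrt{Q\kappa_1}\le8\kappa_1\min_R\sqrt g$, which gives the second. Q.E.D.
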